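# Optimal Oracle Complexity for Model-free LQR: A One-Point Approach with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the true cost are needed to find an $\epsilon$-approximate solution of the discrete-time Linear Quadratic Regulator (LQR) problem. With this oracle, Toso, Wang and Anderson use $\mathcal O(\log(1/\epsilon)^{3-2\beta})$ queries, of which $\mathcal O(\log(1/\epsilon)^{\beta})$ are two-point queries, for $\beta\in(0,1)$. We prove that for systems with $n_x$ states, $n_u$ inputs and bounded conditioning, the optimal total is
$$\Theta\big(\min\{\,n_xn_u\log(1/\epsilon),\ (n_x+n_u)^2\,\}\big).$$
The upper bound is deterministic and uses only one-point queries at stabilizing gains. The lower bound covers all adaptive randomized algorithms. It follows from a direct-sum bound for solving linear systems from exact linear measurements. We also give a polynomial-time dual-loop method whose query count is within a factor $\mathcal O(\log\log(1/\epsilon))$ of the optimum.

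## I. Introduction

Policy gradient (PG) methods solve the LQR problem to global optimality although its cost is not convex in the feedback gain [2]. Without a model, the gradient must be inferred from the costs of trial gains. The number of such evaluations is then the natural measure of efficiency. Successive analyses have lowered it from a polynomial in $1/\epsilon$ to $\mathcal O(\log(1/\epsilon))$, the latter with two-point estimates [2]–[4].

Toso, Wang and Anderson [1] sought to use fewer two-point queries. They assume an oracle for the true cost and mix one-point and two-point estimates in a stochastic variance-reduced policy gradient (SVRPG) method. Their main theorem bounds the expected gap after $N$ epochs of length $T$ by $\Delta_0(1-\eta\lambda/16)^{NT}+\mathcal O(r^2)$, where $r$ is the smoothing radius. This gives the trade-off quoted in the abstract. Both of its terms grow without bound as $\epsilon\to0$, and no lower bound accompanies them. We therefore ask:

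*What is the smallest number of cost evaluations that solves the model-free LQR problem, as a joint function of the accuracy and the two dimensions?*

Throughout, $d:=n_xn_u$, $D:=(n_x+n_u)^2$ and $\ell:=\log(1/\epsilon)$.

**Our Contributions:**

- We give a deterministic dual-loop method whose gap, after a warm start, is $\mathcal O(4^{-(T+1)^N}+Dr^2)$ (Theorem 2). It queries only stabilizing gains (Theorem 1), tolerates small oracle errors, and does not need [1, Assumption 2].
- We show that $4D$ non-adaptive queries near the initial gain determine the optimal gain exactly, for every system (Theorem 3).
- We prove that every algorithm needs $\Omega(\min\{d\ell,D\})$ queries (Theorem 4). This is the main technical step. Together with the upper bounds it gives our main result, the optimal complexity $\Theta(\min\{d\ell,D\})$ (Corollary 2).

**Main result overview:** The trade-off in [1] is unnecessary. Each halving of the error costs $\Theta(d)$ queries on average until $\Theta(D)$ have been spent, and further accuracy is then free. With a true-cost oracle, a two-point query is simply two evaluations, and we count every evaluation. For a fixed system and small $\epsilon$, our total is therefore below even the two-point count of [1].

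The algorithm that attains the $\mathcal O(D)$ branch solves polynomial equations, and we do not claim that it runs in polynomial time. The dual-loop method does. It is optimal up to a constant whenever $\ell$ is at most a fixed power of $D/d$.

### A. Related Work

**Model-free LQR:** The works [3], [4], [6] observe costs from sampled initial states. Moghaddam et al. [5] reach $\widetilde{\mathcal O}(1/\epsilon)$ without two-point estimates by also observing a state. Those oracles are noisy, and our results concern the true-cost oracle of [1]. Table I summarizes the bounds.

**TABLE I.** Queries needed for gap $\epsilon$. The first four rows suppress dimension factors.

| Method | Cost oracle | Total queries | Two-point queries |
|---|---|---|---|
| One-point PG [3] | sampled | $\widetilde{\mathcal O}(\epsilon^{-2})$ | 0 |
| Two-point PG [3], [6] | sampled | $\widetilde{\mathcal O}(\epsilon^{-1})$ | $\widetilde{\mathcal O}(\epsilon^{-1})$ |
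| Two-point PG [4] | sampled | $\mathcal O(\ell)$ | $\mathcal O(\ell)$ |
| SVRPG [1] | true | $\mathcal O(\ell^{3-2\beta})$ | $\mathcal O(\ell^{\beta})$ |
| Algorithm 1 (this paper) | true | $\mathcal O(\min\{d\ell,D\log\ell\})$ | 0 |
| Better of Algorithms 1 and 2 (this paper) | true | $\mathcal O(\min\{d\ell,D\})$ | 0 |
| Every algorithm (this paper) | true | $\Omega(\min\{d\ell,D\})$ | allowed |

**Second-order methods and identification:** Hewer's iteration converges quadratically when the model is known [7], and the LQR Hessian is computed in [8]. A $\log\ell$ dependence alone would follow from the classical finite-difference Newton method, at order $d^2$ queries per Hessian. Algorithm 1 lowers this to $\mathcal O(D)$ by measuring two Kronecker factors. Its reuse of one Hessian over several steps is Shamanskii's idea [9]. Theorem 3 applies Sontag's principle that $2p+1$ generic experiments suffice for $p$ parameters [10].

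**Lower bounds with exact values:** The closest work is that of Dorn et al. [11]. For quadratics in $d$ variables with condition number $\kappa$, they prove an $\Omega(d\min\{d,\sqrt\kappa\})$ bound at high accuracy, which is $\Omega(d)$ for bounded $\kappa$. They also prove an $\Omega(d\ell)$ bound for general smooth strongly convex functions. That bound grows indefinitely with $\ell$, so by Theorem 3 it cannot hold for LQR. Wu et al. [12] treat deterministic algorithms for smooth strongly convex functions. For linear systems, bounds containing the factor $\ell$ are known for matrix-vector queries [13], [14]. Our problem requires general linear measurements and many right-hand sides at once.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The symmetric $k\times k$ matrices form $\mathbb S^k$. The orthogonal projector onto the complement of a subspace $V$ is $\Pi_V^\perp$.

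### A. Discrete-time Linear Quadratic Regulator

An instance is a tuple $\theta=(A,B,Q,R,\Sigma_0)$ with $Q,R,\Sigma_0\succ0$. The dynamics are $x_{\tau+1}=Ax_\tau+Bu_\tau$, with $\mathbb E x_0x_0^\top=\Sigma_0$. The policy $u_\tau=-Kx_\tau$ has cost
$$C(K)=\mathbb E\sum_{\tau\ge0}\big(x_\tau^\top Qx_\tau+u_\tau^\top Ru_\tau\big).$$
Let $A_K=A-BK$ and $\mathcal K=\{K:\rho(A_K)<1\}$. The cost is infinite outside $\mathcal K$. For $K\in\mathcal K$, define
$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=\sum_{\tau\ge0}A_K^\tau\Sigma_0(A_K^\top)^\tau. \tag{1}$$
Then $C(K)=\operatorname{tr}(P_K\Sigma_0)=\operatorname{tr}((Q+K^\top RK)\Sigma_K)$.

**Assumption 1.** A gain $K_0\in\mathcal K$ is given.

Let $P^*$ be the stabilizing solution of the Riccati equation and $H=R+B^\top P^*B$. The optimal gain is $K^*=H^{-1}B^\top P^*A$. For $K\in\mathcal K$, completing the square gives $P_K\succeq P^*$ and
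$$\Delta(K):=C(K)-C(K^*)=\operatorname{tr}\big(\Sigma_K(K-K^*)^\top H(K-K^*)\big)\ge\lambda_{\min}(\Sigma_0)\lambda_{\min}(R)\|K-K^*\|_F^2. \tag{2}$$
Put $\Delta_0=\Delta(K_0)$ and $\mathcal G=\{K\in\mathcal K:\Delta(K)\le\Delta_0+1\}$.

**Definition 1.** For $\kappa\ge3$, the class $\mathcal P_\kappa$ consists of the pairs $(\theta,K_0)$ with
$$\|A\|,\ \|B\|,\ \|P^*\|,\ \Delta_0\le\kappa,\qquad \kappa^{-1}I\preceq Q,R,\Sigma_0\preceq\kappa I.$$

Every problem satisfying Assumption 1 belongs to some $\mathcal P_\kappa$. We need the usual regularity properties with constants that do not depend on the dimensions.

**Lemma 1.** There are $h\ge1$, $\varrho\in(0,1/(2h)]$ and $\lambda\in(0,1]$, depending only on $\kappa$, such that the following hold on $\mathcal P_\kappa$ for every $K\in\mathcal G$.

1. The ball $\{K':\|K'-K\|_F\le\varrho\}$ lies in $\mathcal K$. On it, the first three derivatives of $C$ have norm at most $h$, as multilinear forms for the Frobenius norm.
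2. $\|H\|,\|\Sigma_K\|\le h$ and $\|\nabla C(K)\|_F^2\ge\lambda\Delta(K)$.

*Proof.* See Appendix A.

### B. Cost Oracle and Zeroth-Order Estimation

A query at $K$ returns $C(K)$. An algorithm knows $n_x,n_u,\kappa,K_0,\epsilon$, and learns about $\theta$ only through queries. Its queries and output are Borel functions of a random seed and the earlier answers, defined for all answer sequences.

**Definition 2.** $\mathbb S_c^*(\epsilon)$ is the least $q$ for which some algorithm making at most $q$ queries achieves $\Delta(K_{\rm out})\le\epsilon$ with probability at least $2/3$ on every member of $\mathcal P_\kappa$.

Algorithm 1 may receive perturbed answers $\widehat C$ with $|\widehat C-C|\le r^3$, where $r>0$ is its finite-difference radius. Let $E_{ij}$ be the $n_u\times n_x$ matrix units, and define
$$g(K)_{ij}=\frac{\widehat C(K+rE_{ij})-\widehat C(K)}{r},$$
$$\delta_K[U,U']=\frac{\widehat C(K+rU+rU')-\widehat C(K+rU)-\widehat C(K+rU')+\widehat C(K)}{r^2}.$$
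We take second differences only within the first column and within the first row of the gain:
$$F(K)=\big(\delta_K[E_{i1},E_{j1}]\big)_{i,j\le n_u},\qquad S(K)=\big(\delta_K[E_{1i},E_{1j}]\big)_{i,j\le n_x}.$$
Computing $g$ takes $d+1$ queries. Computing $F$ and $S$ takes at most $D+1$. We write $\zeta:=r\sqrt D$, so that $2r\le\zeta$.

## III. One-Point Algorithms for Model-free LQR

By (2), the Hessian at the optimum is the map $U\mapsto2HU\Sigma_{K^*}$. Its principal blocks for the first column and the first row of the gain are
$$F^*=2(\Sigma_{K^*})_{11}H,\qquad S^*=2H_{11}\Sigma_{K^*}.$$
These two blocks determine the whole Hessian:
$$\nabla^2C(K^*)[U]=F^*US^*/F^*_{11}. \tag{3}$$
Algorithm 1 keeps the dual-loop layout of [1], but its outer loop estimates these blocks.

**Algorithm 1: Kronecker-factored PG**

1. **Input:** $K_0,L,N,T,\eta,r$. Set $K=K_0$.
2. Repeat $L$ times: $K\leftarrow K-\eta\,g(K)$.
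3. Repeat for $N$ epochs:
   - Compute $F=F(K)$ and $S=S(K)$.
   - Repeat $T$ times: $K\leftarrow K-F_{11}\,F^{-1}g(K)\,S^{-1}$.
4. **Output** $K_{\rm out}=K$.

At very high accuracy it is cheaper to determine the entire cost function.

**Algorithm 2: LQR via cost interpolation**

1. **Input:** gains $K^{(1)},\dots,K^{(4D)}$ with $\|K^{(i)}-K_0\|_F\le\varrho$.
2. Query the exact values $y_i=C(K^{(i)})$.
3. Find any instance $\theta'$ that is stabilized by every $K^{(i)}$ and has cost $y_i$ there.
4. **Output** the optimal gain of $\theta'$.

Step 3 is feasible because the true instance qualifies. It is a semialgebraic feasibility problem, so real quantifier elimination solves it in finitely many operations.

## IV. Theoretical Guarantees

We first bound the estimation error and the effect of one inner step. In Sections IV-A and IV-B the problem belongs to $\mathcal P_\kappa$ and $\eta=\varrho/(2h)$.

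**Lemma 2** (Estimation error). On $\mathcal P_\kappa$ the following hold.

1. If $K\in\mathcal G$ and $\zeta\le\varrho$, then $\|g(K)-\nabla C(K)\|_F\le h\zeta$.
2. There are $\varrho_1\in(0,\varrho]$ and $c_1\ge1$, depending only on $\kappa$, with the following property. Let $\tilde e=\|\tilde K-K^*\|_F$ and $e=\|K-K^*\|_F$, and suppose $\tilde e,e,\zeta\le\varrho_1$. Then $F=F(\tilde K)$ and $S=S(\tilde K)$ are invertible, and
$$\|K-F_{11}F^{-1}g(K)S^{-1}-K^*\|_F\le c_1(\tilde e+e+\zeta)e+c_1\zeta.$$

*Proof.* See Appendix B.

### A. Stability Analysis

**Theorem 1** (Stability of all queries). There are $L_0$ and $\zeta_0>0$, depending only on $\kappa$, with the following property. Suppose $\zeta\le\zeta_0$, and suppose $N=0$ or $L\ge L_0$. Then every iterate and every query of Algorithm 1 lies in $\mathcal G$. All queries of Algorithm 2 also lie in $\mathcal G$.

*Proof.* See Appendix C.

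**Discussion:** The corresponding guarantee in [1] holds with high probability and requires minimum batch sizes. Theorem 1 holds on every run.

### B. Convergence Analysis

**Theorem 2** (Convergence). Under the conditions of Theorem 1, Algorithm 1 satisfies
$$\Delta(K_{\rm out})\le(1-\eta\lambda/2)^L\Delta_0+h^2\zeta^2/\lambda\qquad\text{if }N=0,$$
$$\Delta(K_{\rm out})\le c_\kappa\big(4^{-(T+1)^N}+\zeta^2\big)\qquad\text{if }L\ge L_0,$$
where $c_\kappa$ depends only on $\kappa$.

*Proof.* See Appendix C.

**Corollary 1** (Complexity in polynomial time). For $0<\epsilon\le1/3$, Algorithm 1 reaches gap $\epsilon$ with
$$\mathcal O_\kappa\Big(\min\Big\{d\ell,\ D\Big(1+\frac{\log\ell}{\log(D/d)}\Big)\Big\}\Big)$$
queries. For fixed $\kappa$, its number of arithmetic operations is polynomial in $n_x,n_u,\ell$.

*Proof.* Take $\zeta$ to be a small $\kappa$-dependent multiple of $\sqrt\epsilon$. For the first bound, use $N=0$ and $L=\mathcal O_\kappa(\ell)$. For the second, use $L=L_0$ and $T=\lceil D/d\rceil$, noting that $D/d\ge4$. An epoch then costs $\mathcal O(D)$ queries, and it suffices that $(T+1)^N\ge\log_4(2c_\kappa/\epsilon)$. ∎

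**Theorem 3** (Exact recovery). There is a closed set $\mathcal Z\subset(\mathbb R^{n_u\times n_x})^{4D}$ of measure zero, depending only on $n_x$ and $n_u$, with the following property. If $(K^{(1)},\dots,K^{(4D)})\notin\mathcal Z$, then Algorithm 2 returns $K^*$ on every instance stabilized by these gains.

*Proof.* See Appendix D.

**Discussion:** Only the query points must be generic. The system is arbitrary and need not be controllable or identifiable. The points may be fixed in advance in an arbitrarily small ball around $K_0$, and their number does not depend on $\kappa$.

### C. Lower Bound

**Theorem 4** (Lower bound). There are absolute constants $c,\epsilon_0>0$ such that, for all $n_x,n_u\ge1$, $\kappa\ge3$ and $0<\epsilon\le\epsilon_0$,
$$\mathbb S_c^*(\epsilon)\ge c\min\{d\ell,D\}.$$

The proof, in Appendix F, embeds the following problem in LQR. Let $Y$ be a $k\times k$ matrix of independent standard Gaussians, let $1\le s\le k$, and put
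$$\nu=\frac{k+1}2,\quad G=\frac{Y+Y^\top}{2\sqrt\nu},\quad M=I+\frac G8,\quad J=\begin{bmatrix}I_s\\0\end{bmatrix},\quad X=M^{-1}J. \tag{4}$$
On the event $\mathcal E=\{\|G\|\le4\}$ we have $\frac12I\preceq M\preceq\frac32I$.

**Proposition 1** (Linear systems with many right-hand sides). Let $c_0=10^{-6}$, $1\le s\le c_0k$ and $0\le q\le c_0k^2$. Suppose a randomized procedure observes $\langle W_t,G\rangle$ for $q$ adaptively chosen matrices $W_t\in\mathbb S^k$. It then outputs a subspace $\widehat V\subset\mathbb R^k$ of dimension at most $s$. With probability at least $0.9$, the event $\mathcal E$ holds and
$$\frac1s\|\Pi^\perp_{\widehat V}X\|_F^2\ge\exp\Big(-c_2\Big(1+\frac q{ks}\Big)\Big),$$
where $c_2$ is an absolute constant.

*Proof.* See Appendix E.

**Proof Sketch:**

1) We build matrices $I=\Gamma_0\succeq\Gamma_1\succeq\cdots$ with $\operatorname{tr}(I-\Gamma_t)\le4t/k$. Informally, $v^\top\Gamma_tv$ measures the remaining uncertainty about $Gv$ that is spread over many directions.

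2) This uncertainty prevents the learner from locating $X$. For any low-dimensional subspace $V$ chosen at time $t$, the matrix $X^\top\Pi_V^\perp X$ essentially dominates $X^\top\Gamma_tX$.

3) Applying this to the span of the eigenvectors of $\Gamma_{t+1}$ with small eigenvalues, we show that $\log\det(X^\top\Gamma_tX)$ falls by only $\mathcal O(s+q/k)$ in total. The $s$ columns share this decrease, which gives the exponent $q/(ks)$.

**Corollary 2** (Optimal oracle complexity). For every $\kappa\ge3$ there is $c'_\kappa$ such that, for all $n_x,n_u\ge1$ and $0<\epsilon\le\epsilon_0$,
$$c\,\min\{d\ell,D\}\ \le\ \mathbb S_c^*(\epsilon)\ \le\ \min\{c'_\kappa\,d\ell,\ 4D\}.$$
The upper bound is attained deterministically, with one-point queries in $\mathcal G$. Exact recovery has complexity $\Theta(D)$, with absolute constants.

*Proof.* Run the cheaper of the two algorithms, and apply Theorems 1, 3 and 4 and Corollary 1. For exact recovery, let $\epsilon\to0$ in the lower bound. ∎

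**Discussion:** By Markov's inequality, the lower bound also applies to guarantees in expectation, such as that of [1], with $3\epsilon$ in place of $\epsilon$. It permits destabilizing queries, so remaining in $\mathcal G$ costs at most a $\kappa$-dependent factor. The hard instances are stabilizable but need not be controllable. When $n_x\ge n_u$, only $A$ and $\Sigma_0$ are hidden in them. When $n_u>n_x$ and $n_u$ exceeds an absolute constant, only $R$ is hidden.

## V. Conclusions and Future Work

With a true-cost oracle and bounded conditioning, model-free LQR has query complexity $\Theta(\min\{n_xn_u\log(1/\epsilon),(n_x+n_u)^2\})$, and one-point queries attain it. Three questions remain open:

- Can the $\mathcal O(D)$ branch be attained in polynomial time at every accuracy?
- What is the sharp dependence on $\kappa$ in the other branch?
- Does the lower bound persist for $n_x\ge n_u$ when $\Sigma_0$ is also known?

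## Appendix

### A. Proof of Lemma 1

Fix $K\in\mathcal G$. Since $P_K\succeq P^*$,
$$\|P_K\|\le\kappa+\operatorname{tr}(P_K-P^*)\le\kappa+\kappa(\kappa+1)\le2\kappa^2.$$
Also $P_K\succeq Q\succeq\kappa^{-1}I$. Hence (1) gives
$$A_K^\top P_KA_K\preceq\big(1-1/(2\kappa^3)\big)P_K.$$

Equip $\mathbb C^{n_x}$ with the norm $\|P_K^{1/2}x\|$. The induced norm of $A_K$ is at most $1-1/(4\kappa^3)$. For a complex matrix $U$, the induced norm of $BU$ is at most $\kappa\sqrt{2\kappa^3}\|U\|_F$. So there is $\varrho'=\varrho'(\kappa)>0$ such that $A_{K+U}$ has induced norm at most $1-1/(8\kappa^3)$ whenever $\|U\|_F\le\varrho'$.

On this complex ball, the series for $\Sigma_{K+U}$ in (1), with ordinary transposes, converges uniformly. Its spectral norm is bounded in terms of $\kappa$. Moreover $\|H\|\le\kappa+\kappa^3$, and (2) gives $\|K-K^*\|_F^2\le\kappa^2(\kappa+1)$. The trace in (2) therefore extends holomorphically to the ball, with
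$$|\Delta(K+U)|\le\|\Sigma_{K+U}\|\,\|H\|\,\|K+U-K^*\|_F^2.$$
The right side is bounded in terms of $\kappa$ alone.

Let $\|K'-K\|_F\le\varrho'/2$, and let $U_1,\dots,U_j$ have unit Frobenius norm, where $j\le3$. Apply Cauchy's estimate to $z\mapsto\Delta(K'+\sum_iz_iU_i)$ on the polydisc of radius $\varrho'/6$. This bounds the first three derivatives by some $h(\kappa)\ge1$. Enlarge $h$ to bound $\|H\|$ and $\|\Sigma_K\|$, and set $\varrho=\min\{\varrho'/2,1/(2h)\}$.

Finally, the gradient domination lemma of [2] states that, for $K\in\mathcal K$,
$$\Delta(K)\le\frac{\|\Sigma_{K^*}\|}{\lambda_{\min}(\Sigma_0)^2\lambda_{\min}(R)}\|\nabla C(K)\|_F^2.$$
Thus we may take $\lambda=1/(h\kappa^3)$. ∎

### B. Proof of Lemma 2

We have $r\le\varrho/2\le1/4$. By Taylor's theorem, each entry of $g(K)$ has error at most $hr/2+2r^2\le hr$. Since $r\sqrt d\le\zeta$, part 1 follows.

For part 2, note that the ball of radius $\varrho$ around $K^*$ lies in $\mathcal G$, because $h\varrho\le1/2$. With exact answers,
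$$\delta_{\tilde K}[U,U']=\int_0^1\!\!\int_0^1\nabla^2C(\tilde K+rtU+rt'U')[U,U']\,dt\,dt'.$$
So each entry of $F$ and $S$ differs from the corresponding entry of $\nabla^2C(\tilde K)$ by at most $hr+4r\le5hr$, including oracle errors. Passing to a principal block does not increase the spectral norm. Hence
$$\|F-F^*\|,\ \|S-S^*\|\le h\tilde e+5h\zeta.$$

The eigenvalues of $F^*$ and $S^*$ lie in $[2\kappa^{-2},2h^2]$. With $\varrho_1=\min\{\varrho,1/(6h\kappa^2)\}$, both $F$ and $S$ are therefore invertible, and their inverses have norm at most $\kappa^2$.

Let $\mathcal M[U]=F_{11}F^{-1}US^{-1}$. Use (3), the identity $F^{-1}-(F^*)^{-1}=F^{-1}(F^*-F)(F^*)^{-1}$, and its analogue for $S$. They give
$$\|\mathcal M\|=\mathcal O_\kappa(1),\qquad \|\mathrm{Id}-\mathcal M\,\nabla^2C(K^*)\|=\mathcal O_\kappa(\tilde e+\zeta).$$
By Taylor's theorem and part 1, $g(K)=\nabla^2C(K^*)[K-K^*]+\xi$ with $\|\xi\|_F\le he^2/2+h\zeta$. The new error is
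$$\big(\mathrm{Id}-\mathcal M\,\nabla^2C(K^*)\big)[K-K^*]-\mathcal M[\xi],$$
and the claim follows. ∎

### C. Proof of Theorems 1 and 2

**Warm start.** Choose $\zeta_0\le\varrho_1$ with $h^2\zeta_0^2/\lambda\le1/2$. For $K\in\mathcal G$ we have $\|g(K)\|_F\le2h$, so the step to $K^+=K-\eta g(K)$ has length at most $\varrho$. Since $\eta h\le1$, Lemma 1 gives
$$\begin{aligned}
\Delta(K^+)&\le\Delta(K)-\eta\langle\nabla C(K),g(K)\rangle+\tfrac\eta2\|g(K)\|_F^2\\
&=\Delta(K)-\tfrac\eta2\|\nabla C(K)\|_F^2+\tfrac\eta2\|g(K)-\nabla C(K)\|_F^2\\
&\le(1-\eta\lambda/2)\Delta(K)+\eta h^2\zeta^2/2.
\end{aligned}$$
By induction, the $l$-th iterate satisfies
$$\Delta(K_l)\le(1-\eta\lambda/2)^l\Delta_0+h^2\zeta^2/\lambda\le\Delta_0+1/2. \tag{5}$$
This proves the first bound of Theorem 2.

**Epochs.** Put $\omega=\max\{6c_1,1/\varrho_1\}$ and $z=2c_1\omega\zeta$. By (2) and (5), we can fix $L_0$ and decrease $\zeta_0$, depending only on $\kappa$, so that $z\le1/2$ and $\omega\|K_L-K^*\|_F\le1/2$ for all $L\ge L_0$.

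Suppose an epoch starts with error $\tilde e\le u/\omega$, where $z\le u\le1/2$. If the current error satisfies $e\le u/\omega$, then $\tilde e,e,\zeta\le u/\omega\le\varrho_1$. By Lemma 2, the next error $e^+$ satisfies
$$\omega e^+\le\tfrac u2\,\omega e+\tfrac z2\le\max\{u\,\omega e,\ z\}\le u.$$
Thus the epoch ends with $\omega e\le\max\{u^{T+1},z\}$. Induction over epochs, starting from $u=1/2$, yields
$$\omega\|K_{\rm out}-K^*\|_F\le\max\{2^{-(T+1)^N},z\}.$$
The second bound of Theorem 2 follows from $\Delta(K_{\rm out})\le\frac h2\|K_{\rm out}-K^*\|_F^2$.

**Queries.** Every iterate in an epoch is within $\varrho$ of $K^*$, so its gap is at most $1/2$. With (5), every iterate has gap at most $\Delta_0+1/2$. Every query of either algorithm is within $\varrho$ of an iterate or of $K_0$. Its gap is therefore at most $\Delta_0+1/2+h\varrho\le\Delta_0+1$. ∎

### D. Proof of Theorem 3

We use standard facts on semialgebraic sets [15, Secs. 2.8 and 9.3]. Projection and closure preserve semialgebraicity and do not increase dimension. A semialgebraic set whose fibres over $\mathbb R^a$ have dimension at most $b$ has dimension at most $a+b$. The zero set of a nonzero polynomial on $\mathbb R^d$ has dimension at most $d-1$.

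**Equal values give equal rational functions.** This step is the dimension count of [10]. An instance has
$$p=n_x^2+n_xn_u+n_x(n_x+1)+n_u(n_u+1)/2$$
real parameters, and $q:=4D>2p$. By Cramer's rule applied to (1), on its stabilizing set $\mathcal K_\theta$ the cost is $C_\theta=f_\theta/w_\theta$. Here $w_\theta(K)=\det(I-A_K\otimes A_K)$ does not vanish on $\mathcal K_\theta$, and $f,w$ are polynomials in $(\theta,K)$.

Put $\Psi_{\theta,\theta'}=f_\theta w_{\theta'}-f_{\theta'}w_\theta$, and consider the semialgebraic set
$$\big\{(\theta,\theta',K^{(1)},\dots,K^{(q)}):\ \Psi_{\theta,\theta'}\not\equiv0,\ \ \Psi_{\theta,\theta'}(K^{(i)})=0\text{ for all }i\big\}.$$
Its fibres over $(\theta,\theta')\in\mathbb R^{2p}$ have dimension at most $q(d-1)$. Its dimension is therefore at most $2p+q(d-1)<qd$. Let $\mathcal Z$ be the closure of its projection onto the gains. Then $\dim\mathcal Z<qd$, so $\mathcal Z$ has measure zero.

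For query points outside $\mathcal Z$, the true instance $\theta$ and any consistent $\theta'$ satisfy $\Psi_{\theta,\theta'}\equiv0$. Hence $C_\theta=C_{\theta'}$ on the nonempty open set $\mathcal K_\theta\cap\mathcal K_{\theta'}$.

**The stabilizing sets agree.** Suppose $K_j\in\mathcal K_\theta\cap\mathcal K_{\theta'}$ and $K_j\to K\in\mathcal K_\theta$. The values $C_{\theta'}(K_j)=C_\theta(K_j)$ are bounded. Since $\Sigma_0'\succ0$, the matrices $P'_{K_j}$ of the instance $\theta'$ are bounded too. A subsequential limit $P'\succeq Q'\succ0$ solves the Lyapunov equation (1) for $(\theta',K)$. Hence $K\in\mathcal K_{\theta'}$, and the intersection is closed in $\mathcal K_\theta$.

The set $\mathcal K_\theta$ is connected. Indeed, by Lyapunov's theorem it is the image of the convex set
$$\left\{(W,U):\begin{bmatrix}W&AW-BU\\(AW-BU)^\top&W\end{bmatrix}\succ0\right\}$$
under $(W,U)\mapsto UW^{-1}$. Therefore $\mathcal K_\theta\subset\mathcal K_{\theta'}$, and by symmetry the two sets are equal. The two instances thus have the same cost function. By (2), its minimizer is unique. ∎

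### E. Proof of Proposition 1

We use three standard facts.

- **(F1)** For $Y$ in (4), $\mathbb P(\|Y\|>2\sqrt k+u)\le2e^{-u^2/2}$ [18, Cor. 5.35]. Taking $u=0.8\sqrt k$ gives $\mathbb P(\mathcal E^c)\le2e^{-0.32k}$.
- **(F2)** The unit sphere of a $j$-dimensional Euclidean space has a $1/4$-net of at most $9^j$ points. The maximum absolute value of a quadratic form on the sphere is at most twice its maximum on the net [18, Lemmas 5.2 and 5.4].
- **(F3)** For independent standard Gaussians $\xi_i$ and weights $\sigma_i\ge0$, the probability that $|\sum_i\sigma_i(\xi_i^2-1)|>2\|\sigma\|_2\sqrt y+2\|\sigma\|_\infty y$ is at most $2e^{-y}$ [19, Lemma 1].

For a subspace $\mathcal L\subset\mathbb S^k$ and $\Gamma\succ0$, let $\mathsf N(\mathcal L,\Gamma)$ be the centered Gaussian law on $\mathcal L$ with density proportional to $\exp(-\frac\nu2\operatorname{tr}(Z\Gamma^{-1}Z))$. Then $G\sim\mathsf N(\mathbb S^k,I)$ and $\mathbb EG^2=I$.

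By conditioning on the seed, we may assume the procedure is deterministic. Let $\mathcal F_t$ be generated by the first $t$ answers, and let $\mathcal L_t=\{W_1,\dots,W_t\}^\perp\subset\mathbb S^k$. Note that $\mathcal L_{t+1}$ is $\mathcal F_t$-measurable.

Given $\mathcal F_t$, the matrix $G$ is a known matrix plus a sample of $\mathsf N(\mathcal L_t,I)$. This follows by induction. The next answer reveals only the component of this isotropic Gaussian along the projection of $W_{t+1}$ onto $\mathcal L_t$, and the orthogonal component is independent of it.

**Step 1: Decreasing weights.** The fixed-point construction here is inspired by Lewis weights and operator scaling [16], [17].

For $Z\sim\mathsf N(\mathcal L,\Gamma)$ and any $k\times k$ matrix $W$,
$$\operatorname{Var}\langle W,Z\rangle=\max_{U\in\mathcal L}\big\{2\langle W,U\rangle-\nu\operatorname{tr}(U\Gamma^{-1}U^\top)\big\}. \tag{6}$$
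So the covariance of $Z$ increases with both $\mathcal L$ and $\Gamma$. The same holds for $\Phi_{\mathcal L}(\Gamma):=\mathbb EZ^2$, because $v^\top\Phi_{\mathcal L}(\Gamma)v$ is the sum of the variances of the entries of $Zv$. In particular, $\Phi_{\mathcal L}(\Gamma)\preceq I$ when $\Gamma\preceq I$. We also have
$$\operatorname{Cov}(Zv)\preceq\frac{v^\top\Gamma v}{\nu}I,\qquad \operatorname{tr}\big(\Gamma^{-1}\Phi_{\mathcal L}(\Gamma)\big)=\frac{\dim\mathcal L}\nu. \tag{7}$$
For the first relation, take $W=uv^\top$ in (6) and maximize over all square matrices $U$. For the second, note that $\nu\operatorname{tr}(Z\Gamma^{-1}Z)$ is chi-squared with $\dim\mathcal L$ degrees of freedom.

Fix a deterministic $\mu\in(0,1)$, to be specified in Step 4. The function $\phi(x)=2x/(1+x)=2-2/(1+x)$ is operator monotone on $[0,\infty)$, with $\phi(1)=1$ and $\phi(\mu)\ge\mu$. Hence
$$\Gamma\longmapsto\phi\big((1-\mu)\Phi_{\mathcal L_t}(\Gamma)+\mu I\big)$$
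is a continuous order-preserving map of $\{\mu I\preceq\Gamma\preceq I\}$ into itself. Its iterates from $I$ decrease to a fixed point $\Gamma_t$, which is a Borel function of $\mathcal L_t$. Comparing the iterates for $\mathcal L_{t+1}\subset\mathcal L_t$ gives
$$I=\Gamma_0\succeq\Gamma_1\succeq\dots\succeq\Gamma_q\succeq\mu I.$$

Write $\Phi_t=\Phi_{\mathcal L_t}(\Gamma_t)$. The fixed-point equation reads $(1-\mu)\Phi_t+\mu I=\Gamma_t(2I-\Gamma_t)^{-1}$. Since $0\preceq\Phi_t\preceq I$, it implies
$$\tfrac12\Gamma_t-\mu I\preceq\Phi_t\preceq\Gamma_t(2I-\Gamma_t)^{-1}. \tag{8}$$
Now $\dim\mathcal L_t\ge k\nu-t$, and $1/(2-x)\le(1+x)/2$ on $[0,1]$. So (7) and (8) give
$$k-t/\nu\le\operatorname{tr}\big((2I-\Gamma_t)^{-1}\big)\le k-\tfrac12\operatorname{tr}(I-\Gamma_t).$$
Therefore
$$\operatorname{tr}(I-\Gamma_t)\le4t/k. \tag{9}$$

**Step 2: The solution stays away from known subspaces.** Let $V$ be an $\mathcal F_t$-measurable subspace with $\dim V\le8c_0k$. We claim that, with probability at least $1-2e^{-k/20000}$, either $\mathcal E$ fails or
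$$X^\top\Gamma_tX\preceq c_3\,X^\top(\Pi_V^\perp+\mu I)X,\qquad c_3=34^2. \tag{10}$$

Condition on $\mathcal F_t$. The covariance of $\mathsf N(\mathcal L_t,I)$ dominates that of $\mathsf N(\mathcal L_t,\Gamma_t)$. So the conditional law of $G$ can be realized as $G'+Z$, where $Z\sim\mathsf N(\mathcal L_t,\Gamma_t)$ is independent of $G'$. Condition on $G'$ as well. Let $\Pi$ project onto the orthogonal complement of
$$V+G'V+\operatorname{range}(J).$$
This sum has dimension at most $17c_0k\le\nu/8$.

Take $v\in V$ with $v^\top\Gamma_tv=1$. By (7) and (8),
$$\mathbb E\|\Pi Zv\|^2\ge v^\top\Phi_tv-\tfrac18\ge\tfrac38-\mu\|v\|^2.$$
By (7), $\|\Pi Zv\|^2$ is a weighted sum of at most $k$ independent squared standard Gaussians, with weights in $[0,2/k]$. Apply (F3) with $y=k/10^4$. The deviation from the mean exceeds $1/16$ with probability at most $2e^{-k/10^4}$.

Now apply (F2) to the quadratic form $\|\Pi Zv\|^2-\mathbb E\|\Pi Zv\|^2$ on $V$, with the inner product given by $\Gamma_t$. Except with probability $2\cdot9^{8c_0k}e^{-k/10^4}\le2e^{-k/20000}$, we obtain
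$$\|\Pi Zv\|^2\ge\tfrac14v^\top\Gamma_tv-\mu\|v\|^2\qquad\text{for all }v\in V. \tag{11}$$

Assume (11) and $\mathcal E$. Write any $x\in\operatorname{range}(X)$ as $x=v+w$, with $v\in V$ and $w\perp V$. Since $Mx\in\operatorname{range}(J)$, we have $\Pi Mx=0$. Also $\Pi Mv=\Pi Zv/8$. Hence $\|\Pi Zv\|=8\|\Pi Mw\|\le12\|w\|$. By (11),
$$x^\top\Gamma_tx\le2v^\top\Gamma_tv+2\|w\|^2\le1154\|w\|^2+8\mu\|x\|^2.$$
This proves (10).

**Step 3: A determinant potential.** For $t<q$, let $V_t$ be spanned by the eigenvectors of $\Gamma_{t+1}$ with eigenvalue below $1/2$. This subspace is $\mathcal F_t$-measurable. By (9), its dimension is at most $8q/k\le8c_0k$. It also satisfies $\Pi^\perp_{V_t}\preceq4\Gamma_{t+1}^2$.

Apply Step 2 to $V_t$ at each time $t<q$, and to $\widehat V$ at time $q$. Since $k\ge10^6$ and $q\le c_0k^2$,
$$2(q+1)e^{-k/20000}+2e^{-0.32k}\le0.1.$$
So with probability at least $0.9$, the event $\mathcal E$ and all these instances of (10) hold. The rest of the proof is deterministic on this event.

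Define the positive definite $s\times s$ matrices
$$\Lambda_t=X^\top\Gamma_tX,\qquad \Xi_t=X^\top(\Gamma_t^2+\mu I)X.$$
With $\alpha=68$, inequality (10) gives
$$\Lambda_t\preceq\alpha^2\,\Xi_{t+1}\qquad(t<q). \tag{12}$$
Put $a_t=\log\det\Lambda_t-\log\det\Lambda_{t+1}\ge0$ and $b_t=\log\det\Xi_t-\log\det\Xi_{t+1}$.

Fix $t<q$, and write $\Upsilon=\Gamma_t-\Gamma_{t+1}$ and $U=X\Xi_{t+1}^{-1/2}$. Then $0\preceq\Upsilon\preceq\Gamma_t\preceq I$ and $\|\Gamma_{t+1}U\|\le1$. By (12), $\|\Upsilon^{1/2}U\|\le\alpha$. Also
$$\Gamma_t^2-\Gamma_{t+1}^2=\Upsilon\Gamma_{t+1}+\Gamma_{t+1}\Upsilon+\Upsilon^2.$$
Concavity of $\log\det$ now gives
$$\begin{aligned}
b_t&\le\operatorname{tr}\big(\Xi_{t+1}^{-1}(\Xi_t-\Xi_{t+1})\big)\\
&=\big\langle\Upsilon^{1/2}U,\ 2\Upsilon^{1/2}\Gamma_{t+1}U+\Upsilon\,\Upsilon^{1/2}U\big\rangle\\
&\le(2+\alpha)\sqrt{\operatorname{tr}\Upsilon}\;\|\Upsilon^{1/2}U\|_F.
\end{aligned}$$
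The last line uses $\|\Upsilon\|_F\le\|\Upsilon^{1/2}\|_F=\sqrt{\operatorname{tr}\Upsilon}$. By (12) and concavity again,
$$\|\Upsilon^{1/2}U\|_F^2=\operatorname{tr}\big(\Xi_{t+1}^{-1}(\Lambda_t-\Lambda_{t+1})\big)\le\alpha^2\operatorname{tr}\big(\Lambda_t^{-1}(\Lambda_t-\Lambda_{t+1})\big)\le\alpha^2a_t.$$

Let $a=\sum_{t<q}a_t$, $b=\sum_{t<q}b_t$ and $c_2=4\alpha^2(2+\alpha)^2$. Summing over $t$, and using Cauchy–Schwarz and (9), we get
$$b\le\sqrt{a\,c_2q/k}\le\frac a2+\frac{c_2q}{2k}.$$
On the other hand, $\Xi_0\succeq\Lambda_0$, and $\Xi_q\preceq2\Lambda_q$ because $\mu I\preceq\Gamma_q\preceq I$. Hence $b\ge a-s\log2$. Combining the two bounds gives
$$a\le2s\log2+c_2q/k. \tag{13}$$

**Step 4: Conclusion.** On $\mathcal E$ we have $\frac49I\preceq\Lambda_0=X^\top X\preceq4I$. By the arithmetic–geometric mean inequality and (13),
$$\frac1s\operatorname{tr}\Lambda_q\ge(\det\Lambda_q)^{1/s}\ge\tfrac49e^{-a/s}\ge\tfrac19e^{-c_2q/(ks)}.$$
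Taking traces in (10), with $t=q$ and $V=\widehat V$, gives
$$\frac1s\|\Pi_{\widehat V}^\perp X\|_F^2\ge\frac{e^{-c_2q/(ks)}}{9c_3}-4\mu.$$
No constant above depends on $\mu$. Choose $\mu=e^{-c_2q/(ks)}/(72c_3)$. The right side becomes $e^{-c_2q/(ks)}/(18c_3)$. Since $18c_3\le e^{c_2}$, the proposition follows. ∎

### F. Proof of Theorem 4

It suffices to treat $\kappa=3$. Let an algorithm with budget $q$ satisfy Definition 2. Put $n=\max\{n_x,n_u\}$ and $m=\min\{n_x,n_u\}$. In all instances below, $K_0=0$.

Assume first that $n\ge2/c_0$, and set $s=\min\{m,\lfloor c_0n/2\rfloor\}$. Let $k=n-s$ if $n_x\ge n_u$, and $k=n$ otherwise. Then $k\ge n/2$ and $s\ge c_0m/4$, so
$$1\le s\le c_0k,\qquad ks\ge c_0d/8,\qquad k^2\ge D/16. \tag{14}$$
From (4) we construct an instance that has three properties on $\mathcal E$.

- **(a)** It belongs to $\mathcal P_3$.
- **(b)** Its stabilizing set does not depend on $G$. For each stabilizing $K$, the cost $C(K)$ is a known affine function of $G$.
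- **(c)** Each gain $K$ determines a subspace $\widehat V$ of dimension at most $s$ with $\Delta(K)\ge\|\Pi^\perp_{\widehat V}X\|_F^2/(72s)$.

**Case $n_x\ge n_u$.** Split the state into blocks of sizes $k$ and $s$. Let $A_{21}=X^\top/\sqrt s$ and $B_2=[I_s\ \ 0]\in\mathbb R^{s\times n_u}$. Take $Q=I$, $R=I$ and
$$A=\begin{bmatrix}0&0\\A_{21}&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\B_2\end{bmatrix},\qquad \Sigma_0=\begin{bmatrix}M&0\\0&3I-A_{21}MA_{21}^\top\end{bmatrix}.$$
On $\mathcal E$ we have $\|A\|\le2$ and $0\preceq A_{21}MA_{21}^\top=J^\top M^{-1}J/s\preceq(2/s)I$. Thus $\frac12I\preceq\Sigma_0\preceq3I$. Substitution in the Riccati equation gives
$$P^*=\operatorname{diag}\big(I+\tfrac12A_{21}^\top A_{21},\ I\big),\qquad K^*=\big[\tfrac12B_2^\top A_{21}\ \ 0\big].$$
Hence $\|P^*\|\le3$ and $\Delta_0=\frac12\operatorname{tr}(A_{21}MA_{21}^\top)\le1$. This proves (a).

A gain $K=[K_1\ \ K_2]$ is stabilizing exactly when $\rho(B_2K_2)<1$. The diagonal blocks of $P_K$ then satisfy
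$$P_{22}=I+K_2^\top K_2+(B_2K_2)^\top P_{22}B_2K_2,$$
$$P_{11}=I+K_1^\top K_1+(A_{21}-B_2K_1)^\top P_{22}(A_{21}-B_2K_1).$$
In particular, $P_{22}$ does not depend on $G$. In $\operatorname{tr}(P_K\Sigma_0)$, the two terms containing $A_{21}MA_{21}^\top$ cancel. Using $A_{21}M=J^\top/\sqrt s$, we obtain
$$C(K)=\operatorname{tr}\big((I+K_1^\top K_1+K_1^\top B_2^\top P_{22}B_2K_1)M\big)-\tfrac2{\sqrt s}\operatorname{tr}\big(K_1^\top B_2^\top P_{22}J^\top\big)+3\operatorname{tr}P_{22}.$$
This proves (b). For (c), let $\widehat V=\operatorname{range}((B_2K_1)^\top)$. By (2),
$$\Delta(K)\ge\tfrac12\|B_2K_1-\tfrac12A_{21}\|_F^2\ge\frac1{8s}\|\Pi^\perp_{\widehat V}X\|_F^2.$$

**Case $n_u>n_x$.** Let $\gamma=1/(2\sqrt s)$, and take
$$A=\operatorname{diag}(\gamma I_s,0),\qquad B=\begin{bmatrix}J^\top\\0\end{bmatrix},\qquad Q=\Sigma_0=I,\qquad R=M.$$
Here $I\preceq P^*\preceq P_{K_0}=\operatorname{diag}((1-\gamma^2)^{-1}I_s,I)$. Thus $\|P^*\|\le4/3$ and $\Delta_0\le s\gamma^2/(1-\gamma^2)\le1/3$, which proves (a).

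Neither $\mathcal K$ nor $\Sigma_K$ depends on $G$, and $C(K)=\operatorname{tr}((I+K^\top MK)\Sigma_K)$. This proves (b).

Let $P\succeq I$ be the leading $s\times s$ block of $P^*$. The first $s$ columns of $K^*$ are
$$\gamma(M+JPJ^\top)^{-1}JP=\gamma X\big(P^{-1}+J^\top M^{-1}J\big)^{-1},$$
and $0\prec P^{-1}+J^\top M^{-1}J\preceq3I$. Let $\widehat V$ be spanned by the first $s$ columns of $K$. Then (2) gives $\Delta(K)\ge\frac12(\gamma/3)^2\|\Pi^\perp_{\widehat V}X\|_F^2$, which is (c).

**Reduction.** If $q>c_0k^2$, then $q\ge c_0D/16$ by (14), and we are done. Otherwise, use (b) to answer each query with at most one linear measurement of $G$. Use the same affine formulas off $\mathcal E$. Convert the output gain into $\widehat V$ as in (c). This is a procedure to which Proposition 1 applies.

By (a), the event that $\mathcal E$ holds and $\Delta(K_{\rm out})\le\epsilon$ has probability at least $\frac23\cdot0.9$. It therefore intersects the event of Proposition 1. By (c),
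$$72\epsilon\ge\exp\Big(-c_2\Big(1+\frac q{ks}\Big)\Big).$$
For $\epsilon$ below an absolute constant, this and (14) give
$$q\ge\frac{ks\,\ell}{2c_2}\ge\frac{c_0}{16c_2}\,d\ell.$$

**Bounded dimensions.** If $n<2/c_0$, then $D\le16/c_0^2$, so it is enough to show $q\ge1$. Consider the two instances
$$A=\operatorname{diag}(\pm\tfrac12,0,\dots,0),\qquad B=E_{11}^\top,$$
with $Q,R,\Sigma_0$ equal to identity matrices. Both belong to $\mathcal P_3$. Their optimal gains are $\pm\frac{P^*_{11}}{2(1+P^*_{11})}E_{11}$, where $P^*_{11}\ge1$, so they are at least $1/2$ apart. By (2), no gain has gap below $1/16$ on both. An algorithm without queries has the same output law on both instances. It therefore cannot succeed on each with probability $2/3$ when $\epsilon<1/16$. ∎
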